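# The Number of Orders in Higher-Order Tangent Cones to Polynomial Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's higher-order tangent cone gathers, for a given point and direction, the tangent sets of all real orders $m>1$. We determine how many specific orders it takes to replace this cone when the set is defined in $\mathbb R^n$ by weak polynomial inequalities whose degrees add up to at most $d$. In the worst case the number lies between $(\kappa d)^{2(n-1)/3}$ and $(Cd)^{2(n-1)/3}$, where $\kappa$ and $C$ are positive absolute constants. This holds for $n\ge3$ if one wants to recover the cone outside the line spanned by the direction. It holds for $n\ge4$ if one only wants to recover the associated necessary condition for linear objectives. Both restrictions on $n$ are needed. For $n\ge4$ we also find, up to a factor $O(n)$, the least $d$ for which all the members of a prescribed finite set of rational orders can be indispensable.

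**Key words.** higher-order tangent cones, optimality conditions, polynomial constraints, Newton polygons, lower bounds

**AMS subject classifications.** 49J53, 90C46, 90C23, 14P10

## 1. Introduction.

Second-order tangent sets may miss the part of a feasible set that decides whether a point is a minimizer. For this reason they are supplemented in [15] with an asymptotic cone, which has become a standard tool for nonconvex constraints (see [7], for instance). In [16] Penot introduced a cone $T^h(F,x,v)$ to which no order is attached. He observed that it contains the tangent set $T^m(F,x,v)$ for every real $m>1$, and he derived optimality conditions from it. The purpose of this paper is to find how far this inclusion can be reversed: can the cone, or at least the necessary condition it provides, be recovered from a short list of orders?

We consider sets defined by weak polynomial inequalities in $n$ variables whose degrees add up to at most $d$. The list is allowed to depend on $F$, $x$, and $v$. After making the question precise (section 2), we show that for $n\ge 3$ one can always use rational orders whose numerators add up to at most $8n^2(d+2)^{n-1}$ (section 3).

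Our main construction is a converse (section 4). For $n\ge4$, every nonempty finite set of rational orders whose numerators add up to $H$ is exactly the set of indispensable orders of a feasible set with $d\le CnH^{1/(n-1)}$. Thus, in a fixed dimension $n\ge4$, the sum of the numerators is the only obstruction, up to a constant factor.

In section 5 we prove that the worst-case length of the list lies between
$$(\kappa d)^{2(n-1)/3}\qquad\text{and}\qquad (Cd)^{2(n-1)/3},$$
with constants independent of both $n$ and $d$. This is true for the cone when $n\ge3$, and for the necessary condition with linear objectives when $n\ge4$. In lower dimensions two orders and four orders suffice, respectively. Consequences for optimality tests are drawn in section 6. We end with a comparison with earlier results on semialgebraic arcs [2], [11], [17] and on Newton polygons [8], [9].

As in [16], $\mathbb P$ is the set of positive real numbers and $T(F,x)$ is the contingent cone. Norms are Euclidean. The letters $C$ and $\kappa$ stand for positive absolute constants, which may change from one statement to another. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays in a compact subset of $\mathbb P$. The index of a sequence is often omitted. A polynomial *vanishes to order* $\mu$ at $c$ if it is $O(\|u-c\|^\mu)$ as $u\to c$.

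## 2. Tangent sets of specific orders.

Throughout, $F\subset\mathbb R^n$, $x\in F$, and $v\in T(F,x)\setminus\{0\}$. We first recall the objects to be compared.

**DEFINITION 1** (see [16]). *A vector $w$ belongs to $T^h(F,x,v)$ if there are sequences $(t_j),(s_j)\to0_+$ and $(w_j)\to w$ with $x+t_jv+t_js_jw_j\in F$ for all $j$. For $m>1$, it belongs to $T^m(F,x,v)$ if one can take $s_j=mt_j^{m-1}$.*

If $x$ is a local minimizer on $F$ of a linear form $\ell$ with $\ell(v)=0$, then clearly
$$\ell(w)\ge0\qquad\forall w\in T^h(F,x,v).\tag{1}$$
Multiples of $v$ play no role in this condition. This leads to two ways of replacing the cone by a list of orders.

**DEFINITION 2.** *A set $M\subset\,]1,\infty[$ is* exhaustive *for $(F,x,v)$ if every $w\in T^h(F,x,v)\setminus\mathbb Rv$ belongs to $\mathbb PT^m(F,x,v)$ for some $m\in M$.*

*It is* decisive *if (1) holds for every linear form $\ell$ that vanishes at $v$ and is nonnegative on $T^m(F,x,v)$ for all $m\in M$.*

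*An order is* indispensable *if it belongs to every decisive set.*

Every exhaustive set is decisive. For an integer $d\ge1$, let $\mathcal F(n,d)$ be the family of sets
$$F=\{x\in\mathbb R^n:g_1(x)\le0,\dots,g_l(x)\le0\},$$
where the $g_i$ are polynomials with $\sum_i\deg g_i\le d$. An equation $g=0$ can be entered as $g^2\le0$.

These notions are invariant under affine changes of coordinates. We therefore assume from now on that
$$x=0,\qquad v=(1,0)\in\mathbb R\times\mathbb R^{n-1}.$$
Let $K$ be the cone of those $y\in\mathbb R^{n-1}\setminus\{0\}$ for which there are sequences satisfying
$$(t_j,\rho_jy_j)\in F,\qquad t_j\to0_+,\qquad \rho_j/t_j\to0_+,\qquad y_j\to y.\tag{2}$$
Let $K^m$ be the subcone obtained by requiring that $\rho_j/t_j^m$ have a limit in $\mathbb P$.

**LEMMA 3.** *One has $T^h(F,x,v)\setminus\mathbb Rv=\mathbb R\times K$ and $\mathbb PT^m(F,x,v)\setminus\mathbb Rv=\mathbb R\times K^m$.*

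*Proof.* A vector $w=(\sigma,y)$ belongs to $T^h(F,x,v)$ if and only if $t_j'v+\rho_j(\sigma_j,y_j)\in F$ for some sequences with $t_j'\to0_+$, $\rho_j/t_j'\to0_+$, and $(\sigma_j,y_j)\to w$. It belongs to $\mathbb PT^m(F,x,v)$ if and only if one can also require that $\rho_j/(t_j')^m$ have a limit in $\mathbb P$. Such sequences give (2) with $t_j:=t_j'+\rho_j\sigma_j$. Conversely, (2) gives such sequences with $\sigma_j:=\sigma$ and $t_j':=t_j-\rho_j\sigma$. In both cases $t_j\sim t_j'$. ∎

Thus $M$ is exhaustive if and only if $K=\bigcup_{m\in M}K^m$. It is decisive if and only if these two cones have the same polar cone.

**PROPOSITION 4.** *If $F$ is semialgebraic, then $K=\bigcup_{m>1}K^m$. If moreover $n=2$, there is an exhaustive set with at most two elements. If $n=3$, there is a decisive set with at most four elements.*

*Proof.* For $y\in K$ the point $(0,0,y)$ is in the closure of the semialgebraic set
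$$\{(t,s,y'):t>0,\ s>0,\ (t,tsy')\in F\}.$$
By the curve selection lemma [4, Prop. 8.1.13], some analytic arc with parameter $\tau$ starts at this point and lies in this set for small $\tau>0$. Along it $t\sim a\tau^\alpha$ and $s\sim b\tau^\beta$, with $a,b,\alpha,\beta>0$. Hence $y\in K^m$ for $m=1+\beta/\alpha$.

If $n=2$, the cone $K$ has at most two rays.

Let $n=3$ and let $\Gamma$ be the set of unit vectors of $K$. It is compact, because $T^h(F,x,v)$ is closed. It suffices to find at most four points of $\Gamma$ generating a convex cone that contains $\Gamma$. If $0$ is interior to the convex hull of $\Gamma$, then by Steinitz's theorem it is interior to the convex hull of at most four points of $\Gamma$. Otherwise $\Gamma$ lies in a closed half-circle. If $\Gamma$ is nonempty, we take its first point, its last point, and one intermediate point if there is any. ∎

*Example 1.* Some assumption on $F$ is needed. For the closure of $\{(t,t/|\log t|):0<t<1/2\}$ one has $K=\mathbb P$, while $K^m$ is empty for every $m>1$.

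## 3. An upper estimate.

The *height* of a rational number $m>1$ is its numerator in lowest terms. For a finite set $M$ of such numbers, $H(M)$ denotes the sum of their heights. At most $h^2$ elements of $M$ have height at most $h$, and at most $H(M)/h$ have larger height. Taking $h=H(M)^{1/3}$, we get
$$\operatorname{card}M\le2H(M)^{2/3}.\tag{3}$$

Let $n\ge3$, $k:=n-2$, and $F\in\mathcal F(n,d)$. We call a *chart* any of the $2(n-1)$ maps $\pi:\mathbb R^k\to\mathbb R^{n-1}$ that insert the coordinate $1$ or $-1$ at a given place. Every nonzero vector of $\mathbb R^{n-1}$ is a positive multiple of $\pi(c)$ for some chart $\pi$ and some $c$. Given $\pi$, put
$$A:=\{(a,r,t,\rho)\in\mathbb R^k\times\mathbb R^3:\ \exists u\in\mathbb R^k,\ \|u-a\|^2\le r,\ (t,\rho\pi(u))\in F\}.$$
Keeping $a$ and $r$ as variables will allow us to treat all the directions of the chart with a single Newton polygon.

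We use the following classical fact [6, Chap. 13]. The discriminant $\Delta$ of forms of degree $\delta\ge2$ in $k+1$ variables is a real homogeneous polynomial of degree $(k+1)(\delta-1)^k$ in the coefficients. It vanishes exactly at the forms that have a singular zero in complex projective space. By homogenization we apply $\Delta$ to polynomials of degree at most $\delta$ in $u\in\mathbb R^k$. The perturbation in the next proof follows an idea of Milnor [14].

**LEMMA 5.** *There is a nonzero polynomial $\Phi(a,r,t,\rho)$, of degree at most $E:=(n-1)d(d+2)^{n-2}$ in $(t,\rho)$, that has a zero on every compact connected set meeting both $A$ and its complement.*

*Proof.* Write $\xi:=(a,r,t,\rho)$, $h_0(\xi,u):=\|u-a\|^2-r$, and $h_i(\xi,u):=g_i(t,\rho\pi(u))$ for $1\le i\le l$. Let $\delta$ be the even number in $\{d+2,d+3\}$ and let $\omega(u):=1+\sum_i u_i^\delta$, so that $\Delta(\omega)\ne0$. For $\varepsilon,\lambda>0$ set
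$$G_{\varepsilon,\lambda}(\xi,u):=\prod_{i=0}^l(\varepsilon-h_i(\xi,u))-\lambda\omega(u).$$
This polynomial has degree at most $\delta$ in $u$ and at most $d$ in $(t,\rho)$.

As a polynomial in $\lambda$, the expression $\Delta(G_{\varepsilon,\lambda}(\xi,\cdot))$ has leading coefficient $\pm\Delta(\omega)$. So we can choose $\lambda_\varepsilon\in\,]0,\varepsilon^{l+2}[$ for which it is a nonzero polynomial in $\xi$. Let $\Phi_\varepsilon$ be this polynomial divided by the norm of its coefficient vector. The $\Phi_\varepsilon$ have bounded degree, and degree at most $E$ in $(t,\rho)$. Along some sequence $\varepsilon\to0_+$ they converge to a nonzero polynomial $\Phi$.

Consider the function
$$\psi_\varepsilon(\xi):=\max_u\ \frac1{\omega(u)}\prod_{i=0}^l\max\{\varepsilon-h_i(\xi,u),0\}.$$
It is well defined and continuous, since the product vanishes unless $\|u-a\|^2\le r+\varepsilon$. If $\xi\in A$, with witness $u$, then $\psi_\varepsilon(\xi)\ge\varepsilon^{l+1}/\omega(u)>\lambda_\varepsilon$ for small $\varepsilon$. If $\xi\notin A$, then by compactness $\psi_\varepsilon(\xi)=0$ for small $\varepsilon$.

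Hence, for small $\varepsilon$, a compact connected set meeting $A$ and its complement contains a point $\xi_\varepsilon$ with $\psi_\varepsilon(\xi_\varepsilon)=\lambda_\varepsilon$. At a corresponding maximizer all the factors $\varepsilon-h_i$ are positive, so $G_{\varepsilon,\lambda_\varepsilon}(\xi_\varepsilon,\cdot)$ has a local maximum equal to $0$ there. This is a singular zero, whence $\Phi_\varepsilon(\xi_\varepsilon)=0$. Any cluster point of $(\xi_\varepsilon)$ along our sequence is a zero of $\Phi$. ∎

**THEOREM 6.** *For $n\ge3$ and $F\in\mathcal F(n,d)$ there is a finite exhaustive set $M$ of rational numbers such that*
$$H(M)\le8n^2(d+2)^{n-1}.$$

*Proof.* Fix a chart $\pi$ and write
$$\Phi=\sum_{(\alpha,\beta)\in S}\varphi_{\alpha\beta}(a,r)t^\alpha\rho^\beta,$$
where the $\varphi_{\alpha\beta}$ are nonzero polynomials. Let $\Sigma$ be the set of corners in $]1,\infty[$ of the concave function
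$$\nu(m):=\min\{\alpha+m\beta:(\alpha,\beta)\in S\}.$$
When a corner $m$ is crossed from left to right, the minimizing pair changes from $(\alpha,\beta)$ to $(\alpha',\beta')$, with $\alpha'-\alpha=m(\beta-\beta')>0$. Thus $m$ is rational and its height divides $\alpha'-\alpha$. Summing over the corners gives $H(\Sigma)\le E$.

Let $m$ and $m'$ lie in the same component of $]1,\infty[\,\setminus\Sigma$. We claim that
$$\pi(c)\in K^m\ \Longrightarrow\ \pi(c)\in K^{m'}.\tag{4}$$
Take a compact interval $J$ in this component with $m$ and $m'$ in its interior. Given $\varepsilon>0$, choose $(a,r)$ with $\|c-a\|^2<r<\varepsilon^2$ at which none of the $\varphi_{\alpha\beta}$ vanishes. On $J$ a single pair attains the minimum defining $\nu$, and the other pairs exceed it by at least a positive constant. Hence, for some $t_0>0$, the polynomial $\Phi$ has no zero on the path-connected set
$$W:=\{(a,r,t,t^\mu):0<t<t_0,\ \mu\in J\}.$$

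If $\pi(c)\in K^m$, a rescaling of $\rho_j$ in (2) gives points $(t_j,\rho_j\pi(u_j))\in F$ with $u_j\to c$ and $\log\rho_j/\log t_j\to m$. So $W$ meets $A$, and Lemma 5 yields $W\subset A$. In particular, for every $t\in\,]0,t_0[$ there is some $u$ with $\|u-c\|<2\varepsilon$ and $(t,t^{m'}\pi(u))\in F$. Since $\varepsilon$ is arbitrary, (4) follows.

Now list $1/1$, the elements of $\Sigma$ in lowest terms and in increasing order, and $1/0$. Between consecutive fractions $p/q$ and $p'/q'$ insert $(p+p')/(q+q')$. Together with $\Sigma$, the inserted numbers form a set $M_\pi$ that meets every component of $]1,\infty[\,\setminus\Sigma$, and $H(M_\pi)\le3E+2\le4E$. By (4) and Proposition 4, the union of the $2(n-1)$ sets $M_\pi$ is exhaustive. ∎

*Remark.* If $F$ is also convex, one order is enough. Indeed, multiplying the points in (2) by suitable factors in $]0,1]$ shows that $K^m\subset K^{m'}$ for $1<m'<m$. So one may keep only the least element of $M$.

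## 4. Sets with prescribed orders.

We keep the notation $k:=n-2$ and work with points of the form $(t,\rho,\rho u)$, $u\in\mathbb R^k$. Let $Z$ be a nonempty finite subset of the open unit ball of $\mathbb R^k$, and let $m_c>1$ for $c\in Z$. We say that a semialgebraic set $F$ containing $0$ *realizes* the family $(m_c)_{c\in Z}$ if $T(F,0)=\mathbb R_+v$ and
$$K^m=\bigcup\{\mathbb P(1,c):c\in Z,\ m_c=m\}\qquad\forall m>1.\tag{5}$$
In that case a set of orders is exhaustive if and only if it contains all the $m_c$.

Suppose in addition that $Z$ is *in convex position*, i.e., that none of its points lies in the convex hull of the others. Then for each $c\in Z$ there is a linear form $\ell_c$ on $\mathbb R^{n-1}$ with
$$\ell_c(1,c)<0,\qquad \ell_c(1,c')>0\quad\forall c'\in Z\setminus\{c\}.\tag{6}$$
Consequently the indispensable orders are exactly the $m_c$.

**LEMMA 7.** *Let $g_1,\dots,g_l$ be polynomials in $(t,\rho,u)$ whose degrees add up to at most $\delta$, and let*
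$$S:=\{(t,\rho,u):0<\rho\le t,\ \|u\|\le1,\ g_i(t,\rho,u)\le0\ \ \forall i\}.$$
*Assume the following.*

(a) *For each $c\in Z$ there is a sequence in $S$ with $t\to0$ and $u\to c$.*

(b) *Every sequence in $S$ with $t\to0$ has a subsequence along which $u\to c$ and $\log\rho/\log t\to m_c$ for some $c\in Z$.*

*Then some $F\in\mathcal F(n,2\delta+4)$ realizes $(m_c)_{c\in Z}$.*

*Proof.* The polynomial $\widehat g_i(t,\rho,y'):=\rho^{\deg g_i}g_i(t,\rho,y'/\rho)$ has degree at most $2\deg g_i$. Define $F$ by
$$0\le\rho\le t,\qquad\|y'\|^2\le\rho^2,\qquad\widehat g_i(t,\rho,y')\le0\quad\forall i.$$
Its points with $\rho=0$ lie in $\mathbb R_+v$. Its other points are the $(t,\rho,\rho u)$ with $(t,\rho,u)\in S$.

Since all $m_c>1$, condition (b) implies that $\rho/t\to0$ as $t\to0$ in $S$. With (a), this gives $0\in F$, $T(F,0)=\mathbb R_+v$, and $(1,c)\in K$ for all $c\in Z$. Condition (b) also gives the inclusion $\subset$ in (5). By Proposition 4 each $(1,c)$ belongs to some $K^m$, and this inclusion forces $m=m_c$. ∎

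The next device expresses a relation $\rho^q=t^p$ of high degree by $k+1$ equations of low degree. It is a variant, with digits, of the chains of powers used in examples for Łojasiewicz inequalities [10] and in conic representations of rational powers [3]. Fix an integer $D\ge2$.

**DEFINITION 8.** *A* chain *at $c\in\mathbb R^k$ consists of integer bases $B_1,\dots,B_k\in[1,D/2]$ and integer digits*
$$\alpha_0,\beta_0\in[0,D],\qquad\alpha_i,\beta_i\in[0,B_i-1]\quad(1\le i\le k).$$
*Setting $B_0:=1$, $p_0:=q_0:=0$, and*
$$p_{i+1}:=B_ip_i+\alpha_i,\qquad q_{i+1}:=B_iq_i+\beta_i\qquad(0\le i\le k),$$
*we require that $p:=p_{k+1}$ and $q:=q_{k+1}$ satisfy $p>q\ge1$. The* order *of the chain is $p/q$.*

Given the bases, successive Euclidean divisions show that every pair of integers with $1\le q<p\le DB_1\cdots B_k$ comes from a chain. To a chain we attach
$$G_i:=\lfloor D/B_i\rfloor\ge2,\qquad z_i:=\rho^{-G_i}(u_i-c_i)\quad(1\le i\le k),\qquad z_0:=z_{k+1}:=1,$$
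and
$$e_i:=\rho^D\big(t^{\alpha_i}z_{i+1}-\rho^{\beta_i}z_i^{B_i}\big)\qquad(0\le i\le k).\tag{7}$$
Since $G_iB_i\le D$, each $e_i$ is a polynomial in $(t,\rho,u)$. Its degree is at most $2D$.

**LEMMA 9.** (a) *There is a curve $\rho\mapsto u^c(\rho)$, $0<\rho<1$, such that all the $e_i$ vanish at $(\rho^{q/p},\rho,u^c(\rho))$ and, as $\rho\to0_+$,*
$$|u_i^c(\rho)-c_i|^{9B_i}=o(\rho^{3D})\qquad(1\le i\le k).$$

(b) *If a sequence of points $(t,\rho,u)$ satisfies $0<\rho\le t$, $t\to0$, and $e_i=O(\rho^{3D})$ for all $i$, then $\rho^q\sim t^p$.*

*Proof.* The monomials $\zeta_i:=\rho^{q_i}t^{-p_i}$ satisfy $\zeta_0=1$ and
$$t^{\alpha_i}\zeta_{i+1}=\rho^{\beta_i}\zeta_i^{B_i}\qquad(0\le i\le k).\tag{8}$$

(a) Take $t=\rho^{q/p}$, so that $\zeta_{k+1}=1$, and put $u_i^c(\rho):=c_i+\rho^{G_i}\zeta_i$. By (8) all the $e_i$ vanish. With $\Pi:=B_i\cdots B_k$ we have $p_i=\lfloor p/\Pi\rfloor$ and $q_i=\lfloor q/\Pi\rfloor$. Hence
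$$q_i-p_iq/p\ge q_i-q/\Pi>-1,$$
and $|u_i^c(\rho)-c_i|\le\rho^{G_i-1}$. Finally $3(G_i-1)\ge G_i+1>D/B_i$, so that $9B_i(G_i-1)>3D$.

(b) By assumption, $t^{\alpha_i}z_{i+1}-\rho^{\beta_i}z_i^{B_i}=O(\rho^{2D})$. We argue by descending induction on $i$. Suppose that eventually $|z_{i+1}|\ge\gamma\rho$ for some $\gamma>0$, as is the case for $i=k$. Then $|t^{\alpha_i}z_{i+1}|\ge\gamma\rho^{\alpha_i+1}$. Since $\alpha_i+1<2D$, we obtain
$$\rho^{\beta_i}z_i^{B_i}\sim t^{\alpha_i}z_{i+1}.\tag{9}$$
If $i\ge1$, it follows that eventually
$$|z_i|^{B_i}\ge\tfrac\gamma2\rho^{\alpha_i+1}\ge\tfrac\gamma2\rho^{B_i}.$$
Thus $|z_i|/\rho$ is bounded away from $0$, and the induction continues. So (9) holds for $0\le i\le k$.

Comparing (8) with (9) and starting from $z_0=\zeta_0$, we get $z_i\sim\zeta_i$ for all $i$. For $i=k+1$ this is the assertion. ∎

Taking the union of the curves of many chains by multiplying their equations would add up the degrees. We avoid this by placing the chains at different points $c$ and joining them by interpolation.

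Call a polynomial $\chi(u)$ *negligible* for the chain at $c$ if $\chi(u^c(\rho))=o(\rho^{3D})$. Such polynomials form an ideal. By Lemma 9(a), a polynomial is negligible if it involves only variables whose bases all equal $B$ and it vanishes to order $9B$ at $c$.

**PROPOSITION 10.** *Suppose that a chain of order $m_c$, with polynomials $e_{c,i}$, is given at each $c\in Z$. Let $\Psi$ and $\chi_{c,i}$ $(c\in Z,\ 0\le i\le k)$ be polynomials in $u$ of degree at most $\Lambda$ with the following properties.*

(i) *The real zero set of $\Psi$ is $Z$, and $\Psi$ is negligible for all the chains.*

(ii) *One has $\chi_{c,i}(c)\ne0$. For each $c'\in Z$, either $e_{c,i}=e_{c',i}$ or $\chi_{c,i}$ is negligible for the chain at $c'$.*

*Then some $F\in\mathcal F(n,4\Lambda+12D+4)$ realizes $(m_c)_{c\in Z}$.*

*Proof.* We apply Lemma 7 to the single polynomial
$$g:=\Psi^2+\sum_{c\in Z}\sum_{i=0}^k\chi_{c,i}^2e_{c,i}^2-\rho^{6D},$$
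whose degree is at most $2\Lambda+6D$. Along the curve of the chain at $c'$, each of the squares is either zero or $o(\rho^{6D})$. So $g<0$ on this curve for small $\rho$, which gives condition (a).

Consider a sequence in $S$ with $t\to0$. Since $\Psi(u)^2\le\rho^{6D}$, we may assume that $u\to c\in Z$. As $\chi_{c,i}(c)\ne0$, the inequality $g\le0$ gives $e_{c,i}=O(\rho^{3D})$ for all $i$. Condition (b) now follows from Lemma 9(b). ∎

We need an interpolation lemma for unequal and unbounded multiplicities. (For bounded multiplicities and large degrees, much finer results are given in [1].) The grouping in its proof is the one used for packing cubes in layers [12].

**LEMMA 11.** *Let $s\ge2$, $L\geq 1$, and let $\mu_1,\dots,\mu_N$ be positive integers with $\sum_j\mu_j^s\le L^s$. In any open ball of $\mathbb R^s$ there are distinct points $c_1,\dots,c_N$ in convex position for which one can find polynomials $\chi_1,\dots,\chi_N,\Psi$ of degree at most $7sL$ such that:*

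(i) *$\chi_j(c_j)=1$, and $\chi_j$ vanishes to order $\mu_{j'}$ at $c_{j'}$ for $j'\ne j$;*

(ii) *$\Psi\ge0$, the real zeros of $\Psi$ are the $c_j$, and $\Psi$ vanishes to order $\mu_j$ at $c_j$.*

*Proof.* We first prove the following assertion by induction on $s\ge1$. If $\mu_j\le L$ for all $j$ and $\sum_j\mu_j^s\le aL^s$, then there are points $c_j\in\mathbb R^s$ and polynomials $P_j$ of degree at most $(a+3s-3)L$ such that $P_j(c_j)\ne0$ and $P_j$ vanishes to order $\mu_{j'}$ at $c_{j'}$ for $j'\ne j$.

For $s=1$ take $c_j:=j$ and $P_j:=\prod_{j'\ne j}(u-j')^{\mu_{j'}}$.

For $s>1$, arrange the $\mu_j$ in nonincreasing order. Cut the list into consecutive groups $J_1,J_2,\dots$, closing a group as soon as its sum reaches $L$. Each sum is at most $2L$, and each sum except possibly the last is at least $L$. Let $\omega_r$ be the largest term of the $r$th group. Then $L\omega_{r+1}^{s-1}\le\sum_{j\in J_r}\mu_j^s$, so that
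$$\sum_r\omega_r^{s-1}\le(a+1)L^{s-1}.$$
The induction hypothesis, applied to the $\omega_r$, gives points $b_r\in\mathbb R^{s-1}$ and polynomials $Q_r$ of degree at most $(a+3s-5)L$. For $j\in J_r$ put
$$c_j:=(b_r,j),\qquad P_j:=Q_r(u_1,\dots,u_{s-1})\prod_{j'\in J_r\setminus\{j\}}(u_s-j')^{\mu_{j'}}.$$
This proves the assertion.

Now take $a=1$. Consider the linear map that sends a polynomial of degree at most $3sL$ to its Taylor coefficients of order less than $\mu_j$ at $c_j$, for $j=1,\dots,N$. Multiplying each $P_j$ by the polynomials of degree less than $\mu_j$, we see that this map is onto for the points just constructed. Its matrix depends polynomially on $(c_1,\dots,c_N)$, so it is onto for a dense set of $N$-tuples. Since $s\ge2$, the $N$-tuples of distinct points in convex position in the given ball form a nonempty open set. We choose one for which the map is onto.

Take $\chi_j$ of degree at most $3sL$ such that $\chi_j-1$ vanishes to order $\mu_j$ at $c_j$ and $\chi_j$ vanishes to order $\mu_{j'}$ at $c_{j'}$ for $j'\ne j$. Put
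$$\Psi:=\Big(1-\sum_j\chi_j\Big)^2+\sum_j\chi_j^2\,\|u-c_j\|^{2\mu_j}.$$
Its degree is at most $6sL+2L\le7sL$, and it vanishes to order $\mu_j$ at $c_j$. At any other point the last sum can vanish only if all the $\chi_j$ do, and then the first term equals $1$. ∎

**THEOREM 12.** *Let $n\ge4$ and let $M$ be a nonempty finite set of rational numbers greater than $1$. For some*
$$d\le CnH(M)^{1/(n-1)}$$
*there is a set $F\in\mathcal F(n,d)$ realizing a family $(m_c)_{c\in Z}$ such that $Z$ is in convex position and $c\mapsto m_c$ is a bijection onto $M$. In particular, a set of orders is decisive for $(F,0,v)$ if and only if it contains $M$.*

*Proof.* Let $H:=H(M)$ and $D:=2\lceil H^{1/(n-1)}\rceil$, so that $H\le(D/2)^{k+1}$. For $m=p/q\in M$ in lowest terms put
$$B(m):=\big\lceil(p/D)^{1/k}\big\rceil.$$
Then $1\le B(m)\le D/2$ and $p\le DB(m)^k$. Hence at any point there is a chain of order $m$ with all its bases equal to $B(m)$.

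Since $k\ge2$, we have $2(k+1)/3\le k$, and (3) gives $\operatorname{card}M\le2(D/2)^k$. Therefore
$$\sum_{m\in M}B(m)^k\le2^k\Big(\operatorname{card}M+\frac HD\Big)\le3D^k\le(2D)^k.$$
Apply Lemma 11 in the open unit ball of $\mathbb R^k$, with the multiplicities $9B(m)$ and with $L=18D$. We get points $c_m$ in convex position and polynomials $\chi_m,\Psi$ of degree at most $\Lambda:=126kD$.

Place the chain of order $m$ at $c_m$, and take $\chi_{c_m,i}:=\chi_m$ for all $i$. The assumptions of Proposition 10 are satisfied. Since $D\le4H^{1/(n-1)}$, the degree estimate follows. ∎

Indispensable orders belong to every exhaustive set. So Theorems 6 and 12 combine as follows.

**COROLLARY 13.** *Let $n$ and $M$ be as in Theorem 12. Let $d_n(M)$ be the least $d$ such that all the elements of $M$ are indispensable for one and the same triple $(F,x,v)$ with $F\in\mathcal F(n,d)$. Then*
$$\kappa H(M)^{1/(n-1)}\le d_n(M)\le CnH(M)^{1/(n-1)}.$$

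## 5. The number of orders.

Let $N(n,d)$ be the least integer such that every triple $(F,x,v)$ with $F\in\mathcal F(n,d)$ has an exhaustive set with at most $N(n,d)$ elements. Define $N^*(n,d)$ in the same way with decisive sets, so that $N^*(n,d)\le N(n,d)$.

For an integer $h\ge1$ put
$$M_h:=\{p/q:\ p,q\in\mathbb N,\ 4h\le p<5h,\ 3h\le q<4h\}\subset\,]1,2[.$$
Among these $h^2$ pairs $(p,q)$, the number that are not coprime is at most
$$\sum_{j=2}^{5h}(h/j+1)^2\le\tfrac23h^2+O(h\log(2h)).$$
Since $M_h$ is never empty, there is an absolute constant $\kappa_0\in\,]0,1]$ such that
$$\kappa_0h^2\le\operatorname{card}M_h\le h^2,\qquad H(M_h)\le5h^3.\tag{10}$$

For fixed $n\ge4$, Theorem 12 applied to $M_h$ already gives a lower bound of order $d^{2(n-1)/3}$. To remove the factor $n$ from the degree, we use the fact that each polynomial (7) involves at most two coordinates of $u$.

**PROPOSITION 14.** *For $n\ge4$ and every integer $b\ge1$, there is a set $F\in\mathcal F(n,d)$, with $d\le Cb^3$, that realizes a family $(m_c)_{c\in Z}$ with $Z$ in convex position and $\{m_c:c\in Z\}=M_h$, where $h=b^{n-1}$.*

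*Proof.* For $n=4$ and $n=5$ this follows from Theorem 12 and (10). Let $n\ge6$, so that $k\ge4$. Split $\{1,\dots,k\}$ into blocks of two or three indices, the first block being $\{1,2\}$. Take
$$D:=5b^3,\qquad B_1:=B_2:=1,\qquad B_i:=b\quad(i\ge3).$$

The *labels* of the first block are the $b^6$ pairs of integers
$$(\alpha_0,\beta_0)\in[4b^3,5b^3[\,\times\,[3b^3,4b^3[,$$
and each is given the multiplicity $9$. The labels of any other block $I$, of size $s$, are the $b^{2s}$ families $(\alpha_i,\beta_i)_{i\in I}$ of integers in $[0,b-1]$, and each is given the multiplicity $9b$. For every block, including the first, the sum of the $s$th powers of the multiplicities is $(9b^3)^s$, where $s$ is the size of the block.

For each block $I$, apply Lemma 11 in the ball of $\mathbb R^I$ with center $0$ and radius $1/k$. We obtain a set $Z_I$ in convex position, with one point for each label. We also obtain polynomials $\Psi_I$ and $\chi_{I,a}$ $(a\in Z_I)$ in the variables of $I$, of degree at most $189b^3$. The product $Z:=\prod_IZ_I$ lies in the open unit ball. It is in convex position, being the vertex set of a product of polytopes.

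A point $c=(c^I)_I$ of $Z$ determines one label in each block. With $\alpha_1=\beta_1=\alpha_2=\beta_2=0$, these labels define a chain at $c$. As $c$ runs over $Z$, the pair $(p,q)$ runs over all the integer points of $[4h,5h[\,\times\,[3h,4h[$, because $b^3b^{k-2}=h$.

The polynomial $e_{c,i}$ depends on $c$ only through the components $c^I$ for which $I$ meets $\{i,i+1\}$. Let $\chi_{c,i}$ be the product of the $\chi_{I,c^I}$ over these one or two blocks, so that $\chi_{c,i}(c)=1$. If $c'\in Z$ agrees with $c$ on these blocks, then $e_{c,i}=e_{c',i}$. Otherwise one factor of $\chi_{c,i}$ is negligible for the chain at $c'$. Thus Proposition 10 applies with $\Psi:=\sum_I\Psi_I$ and $\Lambda:=378b^3$. It gives $F\in\mathcal F(n,1576b^3)$. ∎

For $n=3$ there is only one variable $u$, and interpolation in degree $d$ can separate only $d+1$ points. To reach $d^{4/3}$ orders we also separate groups of orders by the size of monomials in $t$ and $\rho$.

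**PROPOSITION 15.** *For every integer $b\ge1$ there is a set $F\in\mathcal F(3,d)$, with $d\le Cb^3$, that realizes a family of at least $\kappa_0^2b^4$ distinct orders in $]1,2[$.*

*Proof.* Let $1=m_0<m_1<\dots<m_R=2$ be the elements of $M_b\cup\{1,2\}$, and write $m_r=p_r/q_r$ in lowest terms. With $i$ ranging over $\{0,\dots,R\}$, put
$$X_r:=\prod_{i<r}t^{p_i}\prod_{i\ge r}\rho^{q_i}\qquad(0\le r\le R+1).$$
For $1\le r\le R$ let $\xi_r:=X_{r-1}/X_r$ and $\eta_r:=X_{r+1}/X_r$. When $\rho=t^\mu$ we have
$$\xi_r=t^{q_{r-1}(\mu-m_{r-1})},\qquad\eta_r=t^{q_r(m_r-\mu)}.\tag{11}$$

Choose distinct points $c_{r,\theta}\in\,]-1,1[$ for $1\le r\le R$ and $\theta\in M_b$. Writing $\theta=\alpha_\theta/\beta_\theta$ in lowest terms, set
$$P_r(u):=\prod_{\theta\in M_b}(u-c_{r,\theta})^{2\alpha_\theta},\qquad Q_r(u):=\prod_{\theta\in M_b}(u-c_{r,\theta})^{2\beta_\theta}.$$
Thus $P_r\asymp Q_r^\theta$ as $u\to c_{r,\theta}$, $u\neq c_{r,\theta}$. Define
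$$g:=\sum_{r=1}^RX_r^{12}\big[(\xi_r-P_r)^2+(\eta_r-Q_r)^2-\xi_r^3\eta_r^3\big].$$
This is a polynomial, and by (10) its degree is $O(b^3)$.

The function
$$\vartheta_r(\mu):=\frac{q_{r-1}(\mu-m_{r-1})}{q_r(m_r-\mu)}=\frac{\log\xi_r}{\log\eta_r}$$
is an increasing bijection of $]m_{r-1},m_r[$ onto $\mathbb P$. Assign the order $\vartheta_r^{-1}(\theta)$ to the point $c_{r,\theta}$. These orders are distinct, and there are $R\operatorname{card}M_b\ge\kappa_0^2b^4$ of them. We check the conditions of Lemma 7 for the two polynomials $g$ and $t^2-\rho$.

We begin with some estimates. Suppose that $t\to0_+$ and $\mu\in[m_{r-1},m_r]$, with $r$ fixed, and put $\omega:=\max\{\xi_r,\eta_r\}\le1$. By (11),
$$\xi_r\eta_r\to0,\qquad X_j\le\omega X_r\quad(j\ne r),\qquad X_j/X_r\to0\quad(|j-r|\ge2).\tag{12}$$

For condition (a), let $u\to c_{r,\theta}$ with $u\ne c_{r,\theta}$. Define $\mu$ by $\vartheta_r(\mu)=\log P_r(u)/\log Q_r(u)$, and then $t$ by $\eta_r=Q_r(u)$. We get $\xi_r=P_r(u)$ and $t\to0$. Since $1<\theta<2$, eventually $\omega=\eta_r$ and $\xi_r\ge\omega^2$, and $\omega\to0$. The $r$th term of $g$ is then at most $-\omega^9X_r^{12}$. By (12), the term of index $j\ne r$ is at most
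$$X_j^{10}\big[(X_{j-1}-P_jX_j)^2+(X_{j+1}-Q_jX_j)^2\big]=O(\omega^{10}X_r^{12}).$$
So $g<0$ eventually.

For condition (b), take a sequence in $S$ with $t\to0$ and write $\rho=t^\mu$. Then $\mu\in[1,2]$, and we may assume that $\mu\in[m_{r-1},m_r]$ with $r$ fixed. For $j\ne r$, the monomial subtracted in the $j$th term of $g$ is $X_j^6X_{j-1}^3X_{j+1}^3$. By (12) it is $o(\omega^6X_r^{12})$, since one of $j-1$ and $j+1$ is at distance at least $2$ from $r$. Hence $g\le0$ implies
$$(\xi_r-P_r)^2+(\eta_r-Q_r)^2\le\xi_r^3\eta_r^3+o(\omega^6).\tag{13}$$
The right-hand side tends to $0$, and so does $\xi_r\eta_r$. Therefore $P_r(u)Q_r(u)\to0$, and we may assume that $u\to c_{r,\theta}$ for some $\theta$. Then both $P_r(u)$ and $Q_r(u)$ tend to $0$, so that $\omega\to0$.

Now (13) gives $\xi_r=P_r+O(\omega^3)$ and $\eta_r=Q_r+O(\omega^3)$. In particular $\max\{P_r,Q_r\}\sim\omega$. As $1<\theta<2$, we obtain $Q_r\sim\omega$ and $P_r\asymp\omega^\theta$. Thus $\xi_r\sim P_r$ and $\eta_r\sim Q_r$. It follows that $\vartheta_r(\mu)\to\theta$, that is, $\mu\to\vartheta_r^{-1}(\theta)$. ∎

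**THEOREM 16.** *There are absolute constants $\kappa,C>0$ such that, for all integers $d\ge1$,*
$$(\kappa d)^{2(n-1)/3}\le N(n,d)\le(Cd)^{2(n-1)/3}\qquad(n\ge3),$$
$$(\kappa d)^{2(n-1)/3}\le N^*(n,d)\le(Cd)^{2(n-1)/3}\qquad(n\ge4).$$
*In the remaining cases $N^*(2,d)\le N(2,d)\le2$ and $N^*(3,d)\le4$.*

*Proof.* The upper estimates follow from Theorem 6, inequality (3), and Proposition 4.

Let $C_1$ be a constant valid in Propositions 14 and 15. If $d\ge C_1$, take
$$b:=\lfloor(d/C_1)^{1/3}\rfloor\ge\tfrac12(d/C_1)^{1/3}.$$
These propositions and (10) give the lower bound $\kappa_0^2b^{2(n-1)}$ for $N^*(n,d)$ when $n\ge4$, and for $N(n,d)$ when $n=3$. So $\kappa:=\kappa_0^2/(8C_1)$ is suitable. If $d<C_1$, the asserted lower bound is less than $1$, and a half-space already requires one order. ∎

## 6. Application to optimality conditions.

Let $T_0^h(F,x,v)$ be the subcone of $T^h(F,x,v)$ obtained by requiring $t_j/s_j\to0$ in Definition 1. It contains $T^m(F,x,v)$ for $1<m<2$. Suppose $x$ is a local minimizer on $F$ of a function $f$ that is twice differentiable at $x$, and $f'(x)v=0$. The case $r=0$ of [16, Cor. 24] asserts that
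$$f'(x)w\ge0\qquad\forall w\in T_0^h(F,x,v).\tag{14}$$

All the orders in Propositions 14 and 15 are less than $2$. Hence the lower bounds of Theorem 16 already apply to the cone $T_0^h(F,x,v)$ and to condition (14). The next statement shows that omitting a single order can hide the failure of optimality, even when second derivatives are used.

**COROLLARY 17.** *Let $n\ge4$. Let $F$ be the set of Proposition 14, with $M:=M_h$, or the set of Theorem 12, with $M\subset\,]1,2[$. For every $m\in M$ there is a convex quadratic function $f$ such that:*

(a) *$f'(0)$ vanishes on $T(F,0)=\mathbb R_+v$ and on $T^2(F,0,v)$, and $f''(0)(v,v)>0$;*

(b) *$f'(0)w>0$ for all $w\in T^{m'}(F,0,v)\setminus\mathbb Rv$ and all real $m'>1$ other than $m$;*

(c) *$0$ is not a local minimizer of $f$ on $F$.*

*Proof.* Choose $c\in Z$ with $m_c=m$ and put $f(t,y):=\ell_c(y)+t^2$, with $\ell_c$ as in (6). Assertions (a) and (b) follow from (5), (6), and Lemma 3, since $K^2$ is empty. As $(1,c)\in K^m$, there are points $(t_j,\rho_jy_j)\in F$ with $t_j\to0_+$, $y_j\to(1,c)$, and $\rho_j\asymp t_j^m$. Since $m<2$, the value $\rho_j\ell_c(y_j)+t_j^2$ of $f$ at these points is eventually negative. ∎

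One may also ask for a list of orders chosen before the feasible set is known.

**COROLLARY 18.** *Let $n\ge4$. A set of orders that is decisive for every $(F,x,v)$ with $F\in\mathcal F(n,d)$ contains all the rational numbers greater than $1$ of height at most $(d/(Cn))^{n-1}$. Those of height at most $8n^2(d+2)^{n-1}$ form such a set. Thus, for fixed $n$ and $d\to\infty$, the shortest such list has length of order $d^{2(n-1)}$.*

*Proof.* The first assertion is Theorem 12 applied to singletons, and the second follows from Theorem 6. By (10), the number of rational numbers greater than $1$ of height at most $h$ is of order $h^2$. ∎

## 7. Conclusion.

Let us compare these results with the closest earlier ones. Example 4 of [16], the graph of a power function, exhibits one order at a time. The description of tangent sets by arcs, which underlies Proposition 4, is a standard use of curve selection; for second-order tangent sets to analytic sets it appears in [11]. Pham [17] attaches a growth exponent to an isolated minimizer of a given semialgebraic function. Basu and Roy [2] bound the degree of a single arc entering a semialgebraic set.

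Estimates for one arc at a time do not give Theorem 16. Indeed, for fixed $n\ge4$, Corollary 18 shows that about $d^{2(n-1)}$ orders can be indispensable individually, whereas only about $d^{2(n-1)/3}$ can be indispensable together. The mere existence of a finite exhaustive set is to be expected from the finiteness of the set of growth exponents in a semialgebraic family [13]. We are not aware of earlier estimates for the size of such a set, or of a realization theorem such as Theorem 12.

The exponent $2/3$ comes from the counting argument (3), which goes back to Jarník's work on lattice points of convex curves [8]. That argument bounds the number of edges of the Newton polygon of a plane curve of degree $d$ by $O(d^{2/3})$. Edges of Newton polygons are counted under other complexity restrictions in [9], and Newton polytopes of projections of generic complete intersections are described in [5].

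Theorem 6 reduces the upper estimate to Newton polygons of degree about $d^{n-1}$. Sections 4 and 5 show that the resulting count is attained, up to the constants in Theorem 16, by real sets defined in degree $d$. In these sets each order carries directions of its own and, for $n\ge4$, is the only one that detects the nonoptimality of some objective.

Our estimates concern one point and one direction. We have not determined how many orders are needed when the same list must serve all the tangent directions of a given set.
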